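# How few tangent cones can a compact Lipschitzian body have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n\ge3$, a nonempty compact epi-Lipschitzian subset of $R^n$ has at least $n+3$ different Clarke tangent cones at its boundary points, and some solid torus has exactly $n+3$. If the Euler characteristic is nonzero, more than $\frac12e^{\sqrt n/3}$ cones are needed, and in $R^3$ at least 14, the number for a tetrahedron. The exact minimum for nonzero Euler characteristic is left open when $n\ge4$.

## 1. INTRODUCTION

Let $C$ be a closed set in $R^n$, $n\ge2$, and let $x\in C$. A vector $y$ belongs to Clarke's tangent cone $T_C(x)$ if $\operatorname{dist}(x'+ty,C)/t\to0$ as $t\downarrow0$ and $x'\to x$ within $C$. This cone is closed and convex. Rockafellar [1, Theorem 2] showed that $y\in\operatorname{int}T_C(x)$ exactly when there are $\varepsilon,\delta,\lambda>0$ with

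$$x'+ty'\in C\quad\text{for all } x'\in C\cap(x+\delta B),\ t\in[0,\lambda],\ y'\in y+\varepsilon B, \tag{1.1}$$

where $B$ is the closed unit ball. In particular,

$$y\in\operatorname{int}T_C(x)\ \Longrightarrow\ y\in\operatorname{int}T_C(x')\ \text{ for all } x'\in C \text{ near } x. \tag{1.2}$$

He deduced that $T_C(x)\ne R^n$ at boundary points. He also deduced that $\operatorname{int}T_C(x)\neq\emptyset$ if and only if $C$ is *epi-Lipschitzian* at $x$, that is, locally the epigraph of a Lipschitzian function in suitable linear coordinates.

By a *body* we mean a nonempty compact set that is epi-Lipschitzian at each of its points. For a body $C$, put

$$\mathcal T(C)=\{T_C(x)\mid x\in\operatorname{bd}C\},\qquad \tau(C)=\operatorname{card}\mathcal T(C). \tag{1.3}$$

How small can $\tau(C)$ be?

Smooth bodies have infinitely many tangent cones. A convex polytope has one for each proper face, so the best convex body is the simplex, with $2^{n+1}-2$. Roughness, however, can make tangent cones coincide. There are Lipschitzian functions with the same generalized gradient at every point, and Borwein, Moors and Wang [3, 4] showed that this behavior is generic. The epigraph of such a function has a single tangent cone along its whole boundary. The question is therefore a global one: it asks what is required for a Lipschitzian surface to close up.

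The nearest global results that we know concern continuous fields of interior tangent vectors. Such a field takes every direction if the Euler characteristic $\chi(C)$ is nonzero, whereas on the standard solid torus in $R^3$ its directions can stay near a great circle (Ball and Zarnescu [5, Theorem 6.1 and Proposition 6.1]; compare the equilibrium theorems of [6]). These results do not count cones, and we know of no earlier study of $\tau$.

The main result below is that the least value of $\tau$ is $n+3$ for every $n\ge3$ (Theorem 2). The extremal body is a solid torus, obtained by roughening a polyhedron so as to prescribe its tangent cones (Theorem 1). Nothing comparable is possible for a topological ball, since $\chi(C)\ne0$ forces $\tau(C)>\frac12e^{\sqrt n/3}$ (Theorem 3). Among bodies with $\chi(C)\neq0$ the simplex is optimal for $n\le3$ (Theorem 4). Whether it is optimal for larger $n$ is not settled here.

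## 2. PRESCRIBING THE TANGENT CONES

For a Lipschitzian function $\varphi$, the tangent cone to the epigraph at $(x,\varphi(x))$ is the epigraph of

$$\xi\mapsto\varphi^\circ(x;\xi)=\limsup_{x'\to x,\ t\downarrow0}\,[\varphi(x'+t\xi)-\varphi(x')]/t$$

[2, Theorem 2.4.9]. The next lemma is a variant of the genericity theorems of [3, 4]. A proof is included because we need control near the boundary of the domain.

**LEMMA 1.** *Let $\Omega$ be a bounded open set in a Euclidean space, and $\rho$ a bounded, positive, continuous function on $\Omega$. Let $\sigma$ be a finite sublinear function that is positive away from the origin. Then there is a Lipschitzian $\varphi$ on $\Omega$ with $|\varphi|\le\rho$ and $\varphi^\circ(x;\cdot)=\sigma$ for every $x\in\Omega$.*

*Proof.* The function $\sigma$ is the support function of a compact convex set $P$ with $0\in\operatorname{int}P$. Let $\mathcal A$ consist of the smooth functions with compact support in $\Omega$ that satisfy $|\varphi|<\rho$ and $\nabla\varphi\in\operatorname{int}P$ on $\Omega$. Let $\mathcal X$ be its uniform closure. Every $\varphi\in\mathcal X$, extended by zero, satisfies $\varphi(x+\xi)-\varphi(x)\le\sigma(\xi)$. Hence $\varphi^\circ(x;\cdot)\le\sigma$.

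Given an open ball $U\subset\Omega$, a vector $\xi$ and a number $r<\sigma(\xi)$, let $\mathcal G(U,\xi,r)$ be the set of $\varphi\in\mathcal X$ such that

$$\varphi(x+t\xi)-\varphi(x)>rt\quad\text{for some } t>0 \text{ and } x \text{ with } x,\,x+t\xi\in U.$$

This set is open. To see that it is dense, take $\varphi\in\mathcal A$, $x_0\in U$ and $p\in\operatorname{int}P$ with $\langle p,\xi\rangle>r$. Put $q=p-\nabla\varphi(x_0)$. Choose a smooth function $\beta$ with values in $[0,1]$, equal to 1 near $x_0$, whose support is so small that $\nabla\varphi(x)+\theta q\in\operatorname{int}P$ for $x\in\operatorname{supp}\beta$ and $\theta\in[0,1]$. Define

$$\varphi_\varepsilon(x)=\varphi(x)+\varepsilon\beta(x)\arctan\big(\langle q,x-x_0\rangle/\varepsilon\big).$$

On $\operatorname{supp}\beta$ its gradient is $\nabla\varphi(x)+\theta(x)q+O(\varepsilon)$ with $\theta(x)\in[0,1]$, and at $x_0$ the gradient is $p$. Thus $\varphi_\varepsilon\in\mathcal A\cap\mathcal G(U,\xi,r)$ for small $\varepsilon$, while $\varphi_\varepsilon\to\varphi$.

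By Baire's theorem some $\varphi$ lies in all the sets $\mathcal G(U,\xi,r)$ with rational data. Then $\varphi^\circ(x;\xi)\ge\sigma(\xi)$ for all $x$ and all rational $\xi$, and by continuity for all $\xi$. ∎

We write ri and rb for relative interior and relative boundary. Let $D$ be a nonempty compact set, equal to the closure of its interior, whose boundary is a finite union of $(n-1)$-dimensional convex polytopes $F_a$. Assume that $F_b\cap\operatorname{ri}F_a=\emptyset$ for $b\ne a$, and that near each point of $\operatorname{ri}F_a$ the set $D$ coincides with a half-space having inner normal $\nu_a$. We call $D$ a *polyhedron with facets $F_a$*. Adjacent facets may be coplanar.

**THEOREM 1.** *Let $D$ be a polyhedron. To each facet $F_a$ assign a closed convex cone $K_a$ with nonempty interior, in such a way that*

(a) *$\langle\nu_a,y\rangle>0$ for all nonzero $y\in K_a$;*

(b) *for each $x\in\operatorname{bd}D$, the family $\{K_a\mid x\in F_a\}$ has a member $K(x)$ contained in all the others.*

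*Then there is a homeomorphism $h$ of $R^n$ such that $C=h(D)$ is a body and $T_C(h(x))=K(x)$ for every $x\in\operatorname{bd}D$.*

*Proof.* Choose unit vectors $y_a\in\operatorname{int}K_a$, and put $\rho_a(x)=\operatorname{dist}(x,\operatorname{rb}F_a)$. Since $F_a\cap F_b\subset\operatorname{rb}F_a$, Hoffman's error bound for linear inequalities [7] gives $c>0$ with

$$\operatorname{dist}(x,F_b)\ge c\rho_a(x)\quad\text{for } x\in F_a,\ b\ne a. \tag{2.1}$$

Fix $0<\delta<c/2$ and consider the open sets

$$O_a=\{x+sy_a\mid x\in\operatorname{ri}F_a,\ |s|<\delta\rho_a(x)\}.$$

They are pairwise disjoint. Indeed, a common point $x+sy_a=x'+s'y_b$ would give

$$|x-x'|<\delta\big(\rho_a(x)+\rho_b(x')\big)\le(2\delta/c)|x-x'|.$$

Likewise (2.1) shows that $\operatorname{cl}O_a$ meets $\operatorname{bd}D$ only in $F_a$. Hence $D\cap O_a$ is the part of $O_a$ where $s\ge0$.

By (a), in the coordinates $\xi+sy_a$ with $\xi\perp\nu_a$, the cone $K_a$ is the epigraph of a finite sublinear function $\sigma_a$ that is positive away from the origin. Lemma 1 supplies $\varphi_a$ on $\operatorname{ri}F_a$ with $|\varphi_a|\le\delta\rho_a/2$ and $\varphi_a^\circ(x;\cdot)=\sigma_a$.

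Let $h$ map each segment $\{x+sy_a\mid |s|\le\delta\rho_a(x)\}$ onto itself, fixing its ends, sending $x$ to $x+\varphi_a(x)y_a$, and acting affinely on the two halves. Let $h$ be the identity elsewhere. This is a homeomorphism, and $C\cap O_a$ is given by $s\ge\varphi_a(x)$. Therefore

$$T_C(z)=K_a\quad\text{for all } z\in O_a\cap\operatorname{bd}C. \tag{2.2}$$

The remaining boundary points form the $(n-2)$-dimensional set $\Gamma=\bigcup_a\operatorname{rb}F_a$, which $h$ fixes. Let $z\in\Gamma$ and $K=K(z)$. Take an open ball $V$ about $z$ that meets $O_a$ only when $z\in F_a$. We claim that

$$x\in C\cap V,\quad x'\in V,\quad x'-x\in\operatorname{int}K\ \Longrightarrow\ x'\in C. \tag{2.3}$$

Suppose not. The set $C$ is the closure of its interior, and $\Gamma+R(x'-x)$ is nowhere dense. After a small translation we may therefore assume that the offending segment $[x,x']$ misses $\Gamma$. Its last point in $C$ is then a boundary point lying in some $O_a$ with $K\subset K_a$. By (2.2) and (1.1) the segment continues in $C$ beyond that point, a contradiction.

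From (2.3) and (1.1) we get $\operatorname{int}K\subset\operatorname{int}T_C(z)$, so $C$ is epi-Lipschitzian at $z$. On the other hand, $z$ is a limit of points of $O_a\cap\operatorname{bd}C$ for an index with $K_a=K$. Thus (1.2) gives $\operatorname{int}T_C(z)\subset K$, and $T_C(z)=K$. ∎

## 3. THE LEAST NUMBER OF TANGENT CONES

The family $\mathcal T(C)$ is ordered by inclusion. When it is finite, (1.2) takes a stronger form.

**LEMMA 2.** *If $C$ is a body with $\tau(C)<\infty$ and $x\in C$, then $T_C(x')\supset T_C(x)$ for all $x'\in C$ near $x$.*

*Proof.* A cone $K\in\mathcal T(C)$ that does not contain $T_C(x)$ omits some interior vector of $T_C(x)$. By (1.2), it does not occur as a tangent cone near $x$. There are only finitely many such $K$. ∎

**THEOREM 2.** *Every body in $R^n$ has $\tau(C)\ge n+3$. For each $n\ge3$ there is a body homeomorphic to $S^1\times B^{n-1}$ with $\tau(C)=n+3$.*

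*Proof. Lower bound.* Assume $\tau(C)<\infty$. Take a component $C_0$ of $C$, and let $W$ be the unbounded component of $R^n\setminus C_0$. The boundary of $W$ is connected, because $R^n$ is unicoherent. Near that boundary, the set $\hat C=R^n\setminus W$ coincides with $C$. Thus

$$\hat C \text{ is a body with connected boundary, and } \mathcal T(\hat C)\subset\mathcal T(C). \tag{3.1}$$

Let $K_1,\dots,K_p$ be the minimal members of $\mathcal T(\hat C)$, and choose $y_i\in\operatorname{int}K_i$. For $u\neq0$, the tangent cone at a maximizer of $\langle u,\cdot\rangle$ over $\hat C$ lies in the half-space $\langle u,\cdot\rangle\le0$. Hence $\langle u,y_i\rangle<0$ for some $i$. So the $y_i$ span $R^n$ positively, and $p\ge n+1$.

By Lemma 2, the set of boundary points with tangent cone $K_i$ is closed. If $K_i$ were also maximal, this set would be open as well. It would then be the whole boundary, which is impossible since $p>1$. Hence each $K_i$ lies in a nonminimal member of $\mathcal T(\hat C)$. No single member contains all the $y_i$, for it would equal $R^n$. There are thus at least two nonminimal members, and $\tau(C)\ge n+3$.

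*Construction.* We join $n+1$ widening funnels in a closed chain. The chain can close because the joints are cut obliquely. (Chains of nested funnels are a familiar device in feedback design [8].)

Take indices modulo $n+1$. With $e_1,\dots,e_n$ the standard basis and $e=e_1+\dots+e_n$, put

$$y_0=-e,\quad c_0=0,\qquad y_i=e_i,\quad c_i=e_1+\dots+e_i\quad(1\le i\le n).$$

Then $c_i-c_{i-1}=y_i$ for all $i$. The points $c_i$ are affinely independent, so they are the vertices of a simple closed polygon. For $\varepsilon>0$ put

$$\eta_i=e_i+\varepsilon e\quad(1\le i\le n-1),\qquad \eta_n=\eta_0=e_1-3e_2+e_n.$$

Since $n\ge3$,

$$\begin{aligned}\langle\eta_i,y_j\rangle&>0&&\text{for } 1\le i\le n-1,\ 1\le j\le n,\\ \langle\eta_i,y_j\rangle&=1&&\text{for } i\in\{n,0\},\ j\in\{n,0,1\}.\end{aligned} \tag{3.2}$$

In particular each $\eta_i$ is positive on both $y_i$ and $y_{i+1}$. Let $H_i=\eta_i^\perp$, and let

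$$\pi_iw=w-\frac{\langle\eta_i,w\rangle}{\langle\eta_i,y_i\rangle}\,y_i$$

be the projection onto $H_i$ along $y_i$. It maps $H_{i-1}$ isomorphically onto $H_i$.

In the limit $\varepsilon=0$, the maps $\pi_1,\dots,\pi_{n-1}$ delete the first $n-1$ coordinates, and $\pi_n$ annihilates $e_n$. Hence $\Pi=\pi_0\pi_n\cdots\pi_1$ tends to 0 with $\varepsilon$. Choose an $(n-1)$-dimensional convex polytope $Q\subset H_0$ with $0\in\operatorname{ri}Q$, and fix $\varepsilon>0$ so small that $4^{n+1}\Pi Q\subset Q$. For $\kappa>0$ define

$$A_0=\kappa Q,\qquad A_i'=2\pi_iA_{i-1},\quad A_i=2A_i'\quad(1\le i\le n),\qquad A_0'=2\pi_0A_n.$$

Then for every $i$, including $i=0$, the polytopes $A_i$ and $A_i'$ are neighborhoods of 0 in $H_i$, and

$$\pi_iA_{i-1}=\tfrac12A_i',\qquad A_i'\subset\tfrac12A_i. \tag{3.3}$$

The funnels and their union are

$$Z_i=\operatorname{co}\big[(c_{i-1}+A_{i-1})\cup(c_i+A_i')\big],\qquad D=\bigcup_iZ_i.$$

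Take $\kappa$ small. Then the *base* $c_{i-1}+A_{i-1}$ and the *top* $c_i+A_i'$ are disjoint facets of $Z_i$, and nonconsecutive funnels are disjoint. Moreover $Z_i$ and $Z_{i+1}$ lie on opposite sides of $c_i+H_i$ and meet exactly in the top of $Z_i$. Thus $D$ is a cycle of convex cells glued along disjoint boundary discs. Being orientable, it is homeomorphic to $S^1\times B^{n-1}$.

The boundary of $D$ consists of the remaining, *lateral*, facets of the funnels and of the flat flanges

$$G_i=c_i+(A_i\setminus\operatorname{ri}A_i').$$

The inner normal on $G_i$ is $\eta_i$. Triangulating the flanges makes $D$ a polyhedron in the sense of Section 2.

We claim that

$$\langle\nu,y_i\rangle>0\quad\text{for the inner normal } \nu \text{ of each lateral facet of } Z_i. \tag{3.4}$$

Such a facet contains a point $c_{i-1}+a$ of the base. For small $\kappa$,

$$c_i+\pi_ia=(c_{i-1}+a)+ty_i\quad\text{with } t>0.$$

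By (3.3) this point is in the relative interior of the top. It therefore belongs to $Z_i$ but to no lateral facet, which proves (3.4).

Let $K_i$ be the cone generated by $y_i+\alpha B$. Choose $\alpha>0$ so small that the inner products in (3.2) and (3.4) remain positive when each $y_j$ is replaced by any nonzero vector of $K_j$. Put

$$K'=K_1+\dots+K_n,\qquad K''=K_n+K_0+K_1.$$

These cones have compact bases and so are closed. Make the following assignment:

- $K_i$ to the lateral facets of $Z_i$;
- $K'$ to the facets in $G_1,\dots,G_{n-1}$;
- $K''$ to the facets in $G_n$ and $G_0$.

Condition (a) of Theorem 1 holds by the choice of $\alpha$. As for (b), a boundary point lies on the lateral surface of at most one funnel and on at most one flange. The flange $G_i$ meets only the lateral surfaces of $Z_i$ and $Z_{i+1}$, and its cone contains both $K_i$ and $K_{i+1}$. So (b) holds too.

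Theorem 1 now gives a body homeomorphic to $D$ whose tangent cones at boundary points are $K_0,\dots,K_n,K',K''$. By the lower bound, these $n+3$ cones are distinct. ∎

*Remark.* This body carries a continuous field of interior tangent vectors whose values lie on the closed polygon with vertices $y_0,\dots,y_n$. Use $y_i$ on the image of the $i$th lateral surface, and interpolate between $y_i$ and $y_{i+1}$ across the image of $G_i$. Thus, in every dimension $n\ge3$, the band of directions in [5, Proposition 6.1] can be replaced by a curve if the torus is suitably shaped.

## 4. BODIES WITH NONZERO EULER CHARACTERISTIC

Let $\mathcal K$ be a finite family of closed convex cones, each with nonempty interior and different from $R^n$. Its *order complex* $|\mathcal K|$ has the cones as vertices and the chains under inclusion as simplices.

Choose $v(K)\in\operatorname{int}K$ for each $K$, and extend $v$ affinely over the simplices. Each simplex is mapped into the interior of its largest cone, so we obtain a map

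$$v:|\mathcal K|\to R^n\setminus\{0\}. \tag{4.1}$$

Any two choices are linearly homotopic. Call $\mathcal K$ *essential* if $v$ is not homotopic to a constant.

**LEMMA 3.** *If $C$ is a body with $\tau(C)<\infty$ and $\chi(C)\ne0$, then $\mathcal T(C)$ is essential.*

*Proof.* By Lemma 2, we can cover $\operatorname{bd}C$ by finitely many open balls, with centers $x_j\in\operatorname{bd}C$ and radii $r_j$, such that $T_C(x)\supset T_C(x_j)$ whenever $x\in C$ and $|x-x_j|<2r_j$. If balls $j$ and $k$ meet and $r_k\le r_j$, then $T_C(x_k)\supset T_C(x_j)$. A subordinate partition of unity $\{\beta_j\}$ therefore defines a map $g:\operatorname{bd}C\to|\mathcal T(C)|$, and

$$Y(x)=v(g(x))=\sum_j\beta_j(x)\,v(T_C(x_j))\in\operatorname{int}T_C(x).$$

The rest is the usual fixed point argument (cf. [6]). If $v$ were null-homotopic, the homotopy extension theorem would extend $Y$ to a nowhere vanishing continuous field on $C$. By (1.1) and compactness, $x+tY(x)\in C$ for all $x\in C$ and all sufficiently small $t\ge0$. The compact manifold with boundary $C$ would then have a self-map homotopic to the identity and without fixed points. Lefschetz's theorem would give $\chi(C)=0$. ∎

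The homotopy type of the order complex cannot by itself force more than linear growth, since an ordered set with $2n$ elements can have the sphere $S^{n-1}$ as its order complex [9]. The next proof uses instead the freedom in choosing $v$. Its ingredients are the selection of least elements under a random ordering [10] and the sampling estimate behind $\varepsilon$-nets [11].

**THEOREM 3.** *Let $C\subset R^n$ be a body with $\chi(C)\ne0$ and $m=\tau(C)<\infty$. Let $p$ be the number of minimal members of $\mathcal T(C)$, and put $L=\ln(2m)$. Then*

$$n\le5L\log_2(4+4p/L). \tag{4.2}$$

*Consequently $\tau(C)>\frac12e^{\sqrt n/3}$.*

*Proof.* Let $K_1,\dots,K_p$ be the minimal cones, and choose $y_i\in\operatorname{int}K_i$. For $K\in\mathcal T(C)$ put

$$S(K)=\{i\mid K_i\subset K\},\qquad s(K)=\operatorname{card}S(K). \tag{4.3}$$

We first find distinct numbers $t_1,\dots,t_p\in[0,1]$ such that, for every $K$,

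$$\min_{i\in S(K)}t_i\le L/s(K), \tag{4.4}$$

$$\operatorname{card}\{i\in S(K)\mid t_i\le2L/s(K)\}<5L. \tag{4.5}$$

Choose the $t_i$ independently and uniformly. For a given $K$, (4.4) fails with probability at most $e^{-L}$. The count $N$ in (4.5) is binomial with mean at most $2L$, so $2^N$ has expectation at most $e^{2L}$. Hence (4.5) fails with probability at most $e^{2L}2^{-5L}<e^{-L}$. The total probability of failure is less than $2me^{-L}=1$, so suitable numbers exist.

Let $i(K)$ be the index in $S(K)$ with the smallest $t_i$, and take $v(K)=y_{i(K)}$ in (4.1). We count the different indices $i(K)$ that occur along a chain. Divide the chain into the class where $s(K)\le L$ and the classes where

$$2^{k-1}L<s(K)\le2^kL,\qquad k=1,2,\dots$$

At most $\log_2(4+4p/L)$ classes are nonempty.

Consider a nonempty class, with largest member $K$. All its indices belong to $S(K)$, so the first class contributes at most $L$ of them. In any other class, each member $K'$ has $s(K')>s(K)/2$. By (4.4), then, $t_{i(K')}\le2L/s(K)$, and by (4.5) the class contributes fewer than $5L$ indices.

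If (4.2) failed, $v$ would take fewer than $n$ different values on the vertices of each simplex. Its image would lie in finitely many proper subspaces and so would miss a ray. Then $v$ would be null-homotopic, contrary to Lemma 3. This proves (4.2).

The proof of Theorem 2 shows that $p\le m-2$ and $m\ge5$, whence $L>2$. Thus $4+4p/L\le2m$, and (4.2) gives $n\le5L^2/\ln2<9L^2$. ∎

**COROLLARY 1.** *For each $A>0$ there is $c>0$, independent of $n$, such that $\tau(C)\ge\frac12e^{cn}$ for every body $C\subset R^n$ with $\chi(C)\ne0$ and at most $An$ minimal tangent cones.*

*Proof.* We may assume $\tau(C)<\infty$. With $\lambda=L/n$, (4.2) gives $1\le5\lambda\log_2(4+4A/\lambda)$. The right side tends to 0 with $\lambda$. ∎

*Remark.* The argument also applies to bodies with infinitely many tangent cones, including smooth ones. Suppose that $\chi(C)\neq0$, and that $\operatorname{bd}C$ is covered by relatively open sets $U_1,\dots,U_p$, on each of which a fixed vector $y_i$ is an interior tangent. The sets $S(x)=\{i\mid x\in U_i\}$ satisfy $S(x')\supset S(x)$ for $x'$ near $x$, so they can replace the cones in both proofs. Hence (4.2) holds with $m$ equal to the number of different sets $S(x)$.

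## 5. COMPARISON WITH THE SIMPLEX

Theorem 3 is informative only in high dimensions. The following complement uses standard nerve and crosscut arguments [12].

**THEOREM 4.** *Let $C\subset R^n$ be a body with $\chi(C)\neq0$.*

(a) *One has $\tau(C)\ge2n+2$.*

(b) *If $\mathcal T(C)$ has at most $n+1$ minimal members, then $\tau(C)\ge2^{n+1}-2$.*

(c) *If $n=3$, then $\tau(C)\ge14$.*

*Proof.* Assume $\tau(C)<\infty$. Let $\mathcal K$ be obtained from $\mathcal T(C)$ by discarding the cones comparable with no other. This removes only isolated vertices of the order complex, so $\mathcal K$ is essential. Its minimal members $K_1,\dots,K_p$ and its maximal members $K^1,\dots,K^q$ form disjoint families.

Choose $y_i\in\operatorname{int}K_i$ and define $S(K)$ as in (4.3). Let $\mathcal S$ be the simplicial complex formed by the nonempty subsets of the sets $S(K)$, and let $|\mathcal S|$ be its barycentric subdivision. The rule $w(I)=\sum_{i\in I}y_i$ extends affinely to a map $w:|\mathcal S|\to R^n\setminus\{0\}$. We may take $v=w\circ S$, where $S:|\mathcal K|\to|\mathcal S|$ is simplicial.

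Suppose $p\le n+1$. The complex $\mathcal S$ is not a simplex, since $v$ is not null-homotopic. It is therefore contained in the boundary of an $n$-simplex. By Hopf's theorem, every map from a proper subcomplex of a triangulated $(n-1)$-sphere to $R^n\setminus\{0\}$ is null-homotopic. So $S$ maps onto the whole subdivided boundary, which has $2^{n+1}-2$ vertices. We conclude that

$$p\ge n+1,\quad\text{and}\quad p=n+1\ \Longrightarrow\ \operatorname{card}\mathcal K\ge2^{n+1}-2. \tag{5.1}$$

The same holds for $q$. To see this, use instead $S(K)=\{j\mid K\subset K^j\}$, and choose $w(I)\in\bigcap_{j\in I}\operatorname{int}K^j$. Again $w$ avoids the origin. On each simplex of $|\mathcal K|$, both $v$ and $w\circ S$ take values in a common set $\operatorname{int}K^j$. Hence they are homotopic, and the argument repeats. This proves (a) and (b).

Now let $n=3$, and suppose that $\operatorname{card}\mathcal K\le13$. By (5.1) and its counterpart, $p,q\ge5$. So the family $\mathcal M$ of cones that are neither minimal nor maximal has at most three members.

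Enlarge $\mathcal K$ to $\mathcal K^+$ as follows. For each nonempty $J\subset\mathcal M$, adjoin the intersection of its members if that has nonempty interior, and adjoin their closed sum if that is not $R^3$. Extend $v$ to $|\mathcal K^+|$ as in (4.1). For $M\in\mathcal M$, let $X_M$ be the subcomplex of $|\mathcal K^+|$ spanned by the cones comparable with $M$.

Every nonempty intersection $X_J=\bigcap_{M\in J}X_M$ has a vertex comparable with all its vertices, and is therefore contractible. Indeed, if some member of $J$ is comparable with all the others, that member serves. If none is, then, because $\operatorname{card}J\le3$, each vertex of $X_J$ either lies in all members of $J$ or contains them all. In that case the intersection or the closed sum of $J$ belongs to $\mathcal K^+$ and serves.

By the nerve theorem, $X=\bigcup_MX_M$ has the homotopy type of a simplicial complex with at most three vertices. Since $R^3\setminus\{0\}$ is simply connected, $v$ is null-homotopic on $X$.

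Every chain of three or more members of $\mathcal K$ contains a member of $\mathcal M$, so its simplex lies in $X$. Thus $X\cup|\mathcal K|$ arises from $X$ by attaching vertices and edges only, and the null-homotopy extends to it. This contradicts the fact that $\mathcal K$ is essential. ∎

**COROLLARY 2.** *The least value of $\tau$ for bodies in $R^2$ is 6. For bodies in $R^3$ it is also 6, but it is 14 among those with nonzero Euler characteristic. For $n\ge3$, every body with $\tau(C)=n+3$ has $\chi(C)=0$.*

*Proof.* In the plane, the body $\hat C$ in (3.1) is a disc, so Theorem 4(a) applies to it. The triangle and the tetrahedron have 6 and 14 tangent cones respectively. The remaining assertions follow from Theorems 2 and 4. ∎

*Remark.* The roughness of the body in Theorem 2 cannot be avoided. Suppose that $\tau(C)<\infty$ and that $C$ is regular in Clarke's sense at every point. Locally $C$ is the epigraph of a regular Lipschitzian function $f$ [2, Theorem 2.4.9]. Along a line, $g(t)=f^\circ(x+t\xi;\xi)$ is the right derivative of $f(x+t\xi)$. It is upper semicontinuous and takes finitely many values.

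If $g(a)>g(b)$ with $a<b$, let $c$ be the last point of $[a,b]$ where $g\ge g(a)$. On $(c,b]$ the function $g$ is bounded above by a constant smaller than $g(a)$, and hence so is the right derivative $g(c)$. This contradiction shows that $f$ is convex. The components of $C$ are thus locally convex, hence convex. Having finitely many tangent cones, they are polytopes, and so $\tau(C)\ge2^{n+1}-2$.

*Remark.* For $n\ge4$, the least value of $\tau$ among bodies with $\chi(C)\ne0$ lies between $\max\{2n+2,\frac12e^{\sqrt n/3}\}$ and $2^{n+1}-2$. We have not closed this gap. Meshulam [13] proved that a finite lattice whose proper part has nonzero homology in degree $n-1$ has at least $2^{n+1}$ elements. That theorem does not decide the matter, because $\mathcal T(C)$ need not be the proper part of a lattice.
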